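# The Overspending Needed to Make Equal Shares Exhaustive

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Method of Equal Shares often leaves much of a participatory budget unspent, so in practice the voters' endowments are raised. We show that this remedy can fail for every rule. There are elections with cost utilities in which any feasible outcome that is funded by its supporters from equal endowments, and satisfies EJR+ for these endowments, uses an arbitrarily small part of the budget. We then show that overspending removes the obstacle. For arbitrary additive utilities, we compute in polynomial time an exhaustive execution of Equal Shares with total overspending $O(\sqrt{b\,c^*\ln(2R)})$. Here $b$ is the budget, $c^*$ is the largest cost, and $R$ is the range of prices per unit of utility, which is at most the number of voters for cost utilities. The outcome satisfies EJR up to one project for the raised endowment. For general additive utilities and $R$ polynomial in $b/c^*$, the bound is optimal among such executions up to logarithmic factors.

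## 1 Introduction

In participatory budgeting (PB), voters choose which projects to fund from a common budget $b$. The Method of Equal Shares [Peters and Skowron, 2020; Peters et al., 2021b] gives each of the $n$ voters an endowment of $b/n$ and lets them buy projects in increasing order of price per unit of utility. Its outcome is fair in two complementary ways. Every selected project is paid for by its supporters. Every cohesive group receives, up to one project, what its endowments could buy, which is known as extended justified representation (EJR).

The method, however, underspends. Papasotiropoulos et al. [2024] report that it uses 45% of the budget on average. The standard remedy is to raise the endowment until the outcome would become infeasible, and to allocate whatever remains by vote count [Faliszewski et al., 2023]. This last step disregards the voters' accounts. Papasotiropoulos et al. propose instead to let voters *overspend*. Their rule, BOS Equal Shares, is almost always exhaustive in experiments. In exchange, its EJR guarantee for a group $S$ under cost utilities is weaker by $\frac{n-|S|}{2|S|}c^*$, where $c^*$ is the largest cost.

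We ask whether the budget can be exhausted while both kinds of fairness hold for one common endowment, and how much overspending this takes. We give three answers.

**Overspending is unavoidable.** Without it, funding by supporters and the axiom EJR+ can together force all but an arbitrarily small part of the budget to stay unspent. This holds for every rule and every endowment, already for approval ballots with cost utilities and small projects (Theorem 1).

**Square-root overspending suffices.** For additive utilities, Equal Shares can be made exhaustive in polynomial time with total overspending $O(\sqrt{b\,c^*\ln(2R)})$, where $R$ is the range of prices (Theorem 4). EJR up to one project holds for the raised endowment, with no further loss for any group. For cost utilities $R\le n$, so the overspending is a vanishing part of the budget when $c^*\ln n=o(b)$.

**The square root is necessary for Equal Shares.** There are elections with additive utilities, $c^*=O(1)$ and $R=O(\sqrt b)$ in which every exhaustive execution, in the sense of Definition 2, overspends by $\Omega(\sqrt b/\log b)$ (Theorem 7).

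The difficulty is that one purchase can change many later ones, so spending jumps as the endowment grows. Our algorithm follows two almost identical executions, one ending below the budget and one above it, and keeps them almost identical to the end. The idea is borrowed from bivalence arguments in distributed computing [Fischer et al., 1985]. The lower bound makes Equal Shares imitate a recursive Byzantine agreement protocol [Berman et al., 1992; Coan and Welch, 1992].

The closest earlier work concerns the search for a good endowment. Kraiczy and Elkind [2023] update the outcome of a variant of Equal Shares as the endowment grows. Kraiczy et al. [2025] compute the next endowment at which such an outcome changes. Neither approach guarantees that the budget is used. Peters et al. [2021b] show that priceability and exhaustiveness are incompatible. Theorem 1 shows that with EJR+ the conflict can concern almost the whole budget, even if all projects are small.

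Stronger axioms have recently been achieved: the core in committee elections [Becker et al., 2026], the core up to one project [Skowron, 2026], and full justified representation up to one project in polynomial time [Neoh and Teh, 2026]. These guarantees refer to the original shares, or to the Droop quota. Ours concerns EJR, but for an endowment high enough to fund the exhaustive outcome up to the stated overspending. In this respect it resembles the approximate competitive equilibrium of Budish [2011] for private goods.

## 2 Preliminaries

An *election* consists of a set $C$ of $m$ projects, a set $V$ of $n$ voters, and a budget $b$. Project $c$ has a cost $0<\mathrm{cost}(c)\le b$, and $c^*$ is the largest cost. Voter $i$ has additive utilities $u_i(c)\ge0$, and *supports* $c$ if $u_i(c)>0$. All inputs are rational. We assume that every project has a supporter and that $\mathrm{cost}(C)>b$. We write $x_+=\max(x,0)$.

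An outcome $W\subseteq C$ is *feasible* if $\mathrm{cost}(W)\le b$. It is *exhaustive* if it is feasible and no further project fits. By *cost utilities* we mean approval ballots with $u_i(c)=\mathrm{cost}(c)$ for approved projects and $u_i(c)=0$ otherwise.

The *price range* is $R=\rho_{\max}/\rho_{\min}$, where
$$\rho_{\min}=\min_{c}\frac{\mathrm{cost}(c)}{\sum_i u_i(c)},\qquad \rho_{\max}=\max_{i,c\,:\,u_i(c)>0}\frac{\mathrm{cost}(c)}{u_i(c)}.$$
For cost utilities, $R\le n$.

We state the axioms for an arbitrary endowment $\beta>0$.

**Definition 1.** Let $W$ be an outcome.

1. $W$ is *fundable for $\beta$* if the cost of each of its projects can be split among that project's supporters so that nobody pays more than $\beta$ in total.
2. $W$ satisfies *EJR up to one for $\beta$* if the following holds for all nonempty $S\subseteq V$ and all $T\subseteq C$ with $\mathrm{cost}(T)\le\beta|S|$. Put $\gamma(c)=\min_{i\in S}u_i(c)$ and $\gamma(T)=\sum_{c\in T}\gamma(c)$. Then some $i\in S$ has $u_i(W)\ge\gamma(T)$, or has $u_i(W)+u_i(c)>\gamma(T)$ for some $c\in T\setminus W$.
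3. For cost utilities, $W$ satisfies *EJR+ for $\beta$* if, for every $c\notin W$, every nonempty set $S$ of supporters of $c$ contains a voter with $u_i(W)+\mathrm{cost}(c)>\beta|S|$. ⌟

For $\beta=b/n$, the last two conditions are the axioms of Peters et al. [2021b] and of Brill and Peters [2023], the latter in its "up to any project" form. Both become stronger as $\beta$ grows, whereas fundability becomes weaker.

### 2.1 Method of Equal Shares

**Equal Shares with endowment $\beta$.** Each voter starts with $b_i=\beta$. An unselected project $c$ is *affordable at price $\rho$* if $\sum_i\min(b_i,\rho u_i(c))\ge\mathrm{cost}(c)$. The method selects a project that is affordable at the lowest price $\rho$, charges each voter $\min(b_i,\rho u_i(c))$, and repeats. It stops when nothing is affordable at any price.

**Example 1.** Consider twelve voters with cost utilities and $b=90$.

| Project | Cost | Supporters |
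|---|---|---|
| A | 60 | 1, 2, 3, 4, 5, 6 |
| B | 36 | 5, 6, 7, 8 |
| C | 27 | 7, 9, 10 |
| D | 27 | 8, 11, 12 |

For $\beta<9$ nothing is affordable, and for $9\le\beta<10$ only B is selected. For $\beta\ge10$ the method selects A, and then B or both C and D. Thus it spends at most 36 or at least 96. ⌟

## 3 Limitations of Raising the Endowment

The jump in Example 1 can be made arbitrarily large, and changing the rule does not remove it.

**Theorem 1.** *For every $\varepsilon>0$ there is an election with cost utilities and $c^*\le\varepsilon b$ with the following property. If a feasible outcome $W$ is fundable for some $\beta$ and satisfies EJR+ for the same $\beta$, then $\mathrm{cost}(W)\le\varepsilon b$.*

*Proof.* Fix an integer $M\ge\max(9,42/\varepsilon)$. A city has $8M$ districts. Each district has $M^2$ *central* voters and $M^2$ streets. Each street has one *link* voter and $M$ *local* voters. The budget is $b=4M^4$, and the projects are as follows.

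| Project | Cost | Supporters |
|---|---|---|
| one per street | $M+\frac12$ | the $M+1$ voters of the street |
| one per district | $2M^2-4M$ | its $2M^2$ central and link voters |
| one for the city | $8M^3$ | all $8M^3$ central voters |

Note that $c^*=2b/M$.

Suppose that $W$ contains the city project. Fundability gives $\beta\ge1$. The street projects together cost more than $b$, so one is unselected. EJR+ for its local voters gives $\beta<1+\frac1{2M}$. If $q$ district projects are selected, fundability gives
$$8M^3+q(2M^2-4M)\le\beta(8M^3+qM^2).$$
Hence $q(M^2-4.5M)\le4M^2$, and so $q\le8$. In the other districts every street project is selected, since otherwise its $M+1$ supporters would have utility zero and violate EJR+. Then $\mathrm{cost}(W)>(8M-8)M^3>b$, a contradiction.

So the city project is unselected. Central voters have utility below $2M^2$, and EJR+ for all of them gives $\beta<1+\frac1{4M}$.

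Let $t$ be the number of selected street projects, and suppose $t>0$. Fundability gives $\beta>1-\frac1M$. Then all district projects are selected. Indeed, supporters of an unselected one would have utility at most $M+\frac12$, and $M+\frac12+2M^2-4M\le2M^2\beta$. Fundability now gives
$$8M(2M^2-4M)+t\left(M+\tfrac12\right)\le\left(1+\tfrac1{4M}\right)(16M^3+tM),$$
that is, $t\le144M^2$. In all cases,
$$\mathrm{cost}(W)\le16M^3+144M^2\left(M+\tfrac12\right)\le168M^3=42b/M.\qquad\square$$

## 4 Equal Shares Schedules

In BOS Equal Shares, a project may be bought although its supporters cover only part of its cost. We keep this freedom, but insist that an affordable project is never passed over.

**Definition 2.** A *schedule* with endowment $\beta$ consists of an outcome $W$, a finite price $\rho(c)\ge0$ for each $c\in W$, and payments $p_i(c)\ge0$ for $c\in W$. Put $\rho(c)=\infty$ for $c\notin W$, and let
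$$b_i(\rho)=\beta-\sum_{d\,:\,\rho(d)\le\rho}p_i(d)$$
be the money voter $i$ has left at price $\rho$. We require:

- **(S1)** $p_i(c)\le\rho(c)u_i(c)$, $\;\sum_ip_i(c)\le\mathrm{cost}(c)$, and $\sum_cp_i(c)\le\beta$.
- **(S2)** If $0\le\rho<\rho(c)$, then $\sum_i\min(b_i(\rho),\rho u_i(c))<\mathrm{cost}(c)$.

The *overspending on* $c\in W$ is $\mathrm{cost}(c)-\sum_ip_i(c)$. The *overspending* of the schedule is the sum of these amounts. ⌟

Related stability conditions, without overspending, appear in Peters et al. [2021a] and Kraiczy and Elkind [2023].

**Continuation of Example 1.** Let $\beta=8.9$. Buy A at price $1/6$ and C at price $1/3$, with every supporter paying $8.9$. This is an exhaustive schedule with overspending $6.9$. ⌟

Overspending is the only way in which schedules depart from Equal Shares.

**Proposition 2.** *The schedules with zero overspending are exactly the executions of Equal Shares, under all ways of breaking ties.*

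*Proof.* The prices in an execution never decrease. After the last purchase at a price at most $\rho$, nothing is affordable at $\rho$. So every execution is a schedule.

Conversely, list the projects of a schedule with zero overspending by price. Assume that Equal Shares has bought those before $c$, with the same payments. By (S2), nothing is affordable below $\rho(c)$. By continuity, the amounts $\min(b_i,\rho(c)u_i(c))$ sum to at most $\mathrm{cost}(c)$. They dominate the payments $p_i(c)$, which sum to $\mathrm{cost}(c)$. The two therefore coincide, and Equal Shares may buy $c$ next. After the last project, (S2) shows that it stops. $\square$

### 4.1 Proportionality Guarantees of Schedules

**Proposition 3.** *Let $W$ be the outcome of a schedule with endowment $\beta$ and overspending $\Delta$.*

1. *$W$ satisfies EJR up to one for $\beta$. For cost utilities, it also satisfies EJR+ for $\beta$.*
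2. *The full costs can be split among supporters so that the voters exceed their endowments by at most $\Delta$ in total, and the supporters of each unselected project have less than its cost left.*

*Proof.* Take $S,T,\gamma$ as in Definition 1. We may assume that $\gamma>0$ on $T$ and that $T\not\subseteq W$. For $d\in T$, put $\sigma_d=\mathrm{cost}(d)/(|S|\gamma(d))$. Among the projects $d\in T$ with $\rho(d)>\sigma_d$, let $c$ have the smallest value $\sigma=\sigma_c$. By (S2), some $i\in S$ has $b_i(\sigma)<\sigma\gamma(c)$.

Let $U=\{d:\rho(d)\le\sigma\}$ and $G=\sum_{d\in T}(\sigma-\sigma_d)_+\gamma(d)$. Each $d\in T$ with $\sigma_d<\sigma$ has $\rho(d)\le\sigma_d$. Hence
$$\beta-\sigma\gamma(c)<\sum_{d\in U}p_i(d)\le\sigma u_i(U)-G.$$
Also $\beta\ge\sum_{d\in T}\sigma_d\gamma(d)\ge\sigma\gamma(T)-G$. Together these give $u_i(U)+\gamma(c)>\gamma(T)$. Since $c\notin U$, EJR up to one follows whether or not $c\in W$.

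For EJR+, apply (S2) at price $1/|S|$. Some $i\in S$ has less than $\mathrm{cost}(c)/|S|$ left and has spent at most $u_i(W)/|S|$. So $u_i(W)+\mathrm{cost}(c)>\beta|S|$.

For the second part, charge the overspending on each project to any of its supporters, and apply (S2) at a large price. $\square$

## 5 Bisected Equal Shares

The following theorem is our main result.

**Theorem 4.** *Consider an election with additive utilities, and let $1/\varepsilon\ge2$ be an integer. In time polynomial in the input size and $1/\varepsilon$, one can compute a schedule with an endowment $\beta\ge b/n$, an exhaustive outcome, and overspending at most*
$$\varepsilon b+\left(\frac{2\ln R}{\varepsilon}+5\right)c^*.$$
*In particular, overspending $O(\sqrt{b\,c^*\ln(2R)})$ can be achieved in polynomial time.*

We discount projects by an $\varepsilon$ fraction. This lets us group prices into a few levels, within which the order of purchases is free. We then show that keeping two executions close adds only $2c^*$ of overspending per level.

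### 5.1 Levels and States

Put $\alpha=1-\varepsilon$ and $\rho_j=\rho_{\min}/\alpha^{j-1}$ for $j\ge1$. Let $L$ be the first index with $\rho_L\ge\rho_{\max}$. Then $L\le2+(\ln R)/\varepsilon$.

A *state* consists of an endowment $\beta$ and a set of selected projects, each with a level and with payments. A voter's total payment $p_i$ may exceed $\beta$, in which case she is *overdrawn*. Her *funds* are $(\beta-p_i)_+$.

**Seeds.** The endowment and the projects of level $0$ form the *seed*. Seeds come from the following list. The first is an execution of Equal Shares with endowment $b/n$, with its payments. Each next seed drops the last purchase, until none is left. From then on, each next seed raises the endowment by $c^*/n$, until it is at least $\mathrm{cost}(C)$.

**Purchases.** A project $c$ of level $j\ge1$ is either *unpaid*, with all payments zero, or *paid*, with $p_i(c)\le\rho_ju_i(c)$ and $\sum_ip_i(c)=\alpha\,\mathrm{cost}(c)$. A project is *$j$-purchasable* if
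$$\sum_i\min\big((\beta-p_i)_+,\rho_ju_i(c)\big)\ge\alpha\,\mathrm{cost}(c).$$
To *purchase* it, we give it level $j$ and collect $\alpha\,\mathrm{cost}(c)$ from the voters in a fixed order, each paying at most her term in this sum. A state is *$j$-saturated* if no unselected project is $j$-purchasable. To *saturate* it, we purchase such projects in a fixed order until none remains.

A *$j$-state* is a state with levels at most $j$ whose restriction to levels at most $t$ is $t$-saturated for each $t=1,\dots,j$. The $0$-states are the seeds.

**Debt.** The *debt* of a state is $\sum_i(p_i-\beta)_+$ plus the cost of its unpaid projects. Seeds have no debt. Adding a project raises the debt by at most $c^*$, and deleting one never raises it. Purchasing an unselected project leaves the debt unchanged, and none of the voters who pay for it is overdrawn afterwards.

**Neighbors.** We write $X\lhd X'$ if $X'$ arises from $X$ by one of two steps:

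- lowering the endowment by $c^*/n$; or
- assigning a level and (possibly zero) payments to one project that is unselected or unpaid in $X$.

We then call $X$ and $X'$ *neighbors*. Neither step increases anybody's funds or unselects a project. So if $X$ is $j$-saturated, then so is $X'$.

Saturating two neighbors can give very different results. The next lemma connects these results.

**Lemma 5.** *Let $P\lhd P'$ be $(j-1)$-states with debt at most $\delta$. Let $A$ and $B$ result from saturating them at level $j$. One can compute a sequence of $O(m^3)$ $j$-states from $A$ to $B$, all with debt at most $\delta+2c^*$, in which consecutive states are neighbors.*

*Proof.* We use two operations on a paid project $d$ of level $j$ in a $j$-state $X$. Write $X-d$ for $X$ with $d$ deleted.

*Releasing $d$.* Let $Y$ be the result of making $d$ unpaid and then saturating. We walk from $X$ to $Y$ in the opposite order. First we add the new projects one by one, with the payments they have in $Y$. Only then do we cancel the payments for $d$.

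Every state on this walk is $j$-saturated, since it either extends $X$ or equals $Y$. Deleting $d$ from any of them gives $X-d$ followed by purchases. So each has debt at most $\mathrm{debt}(X-d)+c^*$.

*Evicting $d$.* Release $d$. Then purchase $d$ if it is $j$-purchasable, and delete it otherwise. Either way, the result is a $j$-state with debt $\mathrm{debt}(X-d)$. Compared with $X$, it has no new overdrawn voter. No project purchased during the eviction has an overdrawn payer in it.

Now write $P=B_0\lhd B_1\lhd\dots\lhd B_s=B$, where $B_1=P'$ and the later steps are the purchases that saturate $P'$. Every $B_t$ has debt at most $\delta$. We construct $j$-states $X_0,\dots,X_s$ with the following invariant:

> $X_t$ consists of $B_t$ and some further paid projects of level $j$, called *temporary*, none of which has an overdrawn payer.

The invariant implies $\mathrm{debt}(X_t)=\mathrm{debt}(B_t)\le\delta$. It holds for $X_0=A$.

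To pass from $X_t$ to $X_{t+1}$, consider the step $B_t\lhd B_{t+1}$. If it concerns a temporary project, release that project first. Then apply the step. The result consists of $B_{t+1}$ and temporary projects. It is $j$-saturated and its levels below $j$ form $P'$, so it is a $j$-state. Its debt is at most $\delta+c^*$, because deleting the project concerned, or restoring the endowment, leaves debt at most $\delta$.

Next, while some temporary project has an overdrawn payer, evict it. Each eviction reduces the number of such projects, so there are at most $m$ evictions. Each starts and ends with debt at most $\delta+c^*$, and never exceeds $\delta+2c^*$. We arrive at $X_{t+1}$.

Finally, delete the temporary projects of $X_s$ one by one. The resulting states extend $B$, so they are $j$-states. As $s\le m+1$ and each release takes $O(m)$ steps, the sequence has length $O(m^3)$. $\square$

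### 5.2 The Method

The *completion* of a $j$-state is obtained by saturating it at levels $j+1,\dots,L$ in turn. The state is *low* if its completion costs at most $b$, and *high* otherwise.

The last seed is high. Its endowment is at least $\mathrm{cost}(C)$, so at level $L$ any supporter of an unselected project can purchase it alone.

**Bisected Equal Shares.**

1. If the first seed is high, follow its completion and stop just before the cost would exceed $b$. Go to step 5.
2. Otherwise, find two consecutive seeds of which one is low and one is high.
3. For $j=1,\dots,L$, apply Lemma 5 to the current pair. One end of the sequence is low and the other is high. Replace the pair by two consecutive states of which one is low and one is high.
4. Keep the low state of the final pair.
5. Give the projects of the seed their Equal Shares prices, and those of level $j$ the price $\rho_j$. Go through each voter's payments in order of price, and cut them off when they reach $\beta$.
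6. While some unselected project fits in the budget, add it with price zero and no payments.

*Proof of Theorem 4.* Every seed has $\beta\ge b/n$, and (S1) holds by construction.

*Condition (S2).* Adding projects and payments to a schedule cannot violate (S2). This settles step 6. It also settles the case of step 1, where the state contains a whole execution of Equal Shares.

It remains to consider the $L$-state kept in step 4. After step 5, $b_i(\rho)$ equals the funds of voter $i$ after paying for the projects of price at most $\rho$. Let $\sigma$ be the price of the last purchase in the seed, or $0$ if there is none. Fix $\rho$ and a project $c$ with $\rho(c)>\rho$.

If $\rho<\sigma$, the seed contains every purchase that Equal Shares makes at prices up to $\rho$. Project $c$ is not among them, and it is unaffordable at $\rho$ after these purchases alone. If $\rho<\rho_1$, then $c$ is unaffordable by the definition of $\rho_{\min}$.

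Otherwise, let $j\le L$ be the largest index with $\rho_j\le\rho$. The projects of price at most $\rho$ are those of level at most $j$. Saturation gives
$$\sum_i\min\big(b_i(\rho),\rho_ju_i(c)\big)<\alpha\,\mathrm{cost}(c).$$
If $j<L$, replacing $\rho_j$ by $\rho$ multiplies the left side by at most $1/\alpha$, which gives (S2). If $j=L$, every supporter has $\rho_Lu_i(c)\ge\mathrm{cost}(c)$. Her term therefore equals $b_i(\rho)$ and does not grow with the price.

*Overspending.* The states of the final pair are their own completions, and their costs differ by at most $c^*$. So the low one has cost in $(b-c^*,b]$. The same holds for the state of step 1, since Equal Shares with endowment $b/n$ is feasible. Hence step 6 adds cost less than $c^*$, and it makes the outcome exhaustive.

By Lemma 5, the debt before step 5 is at most $2Lc^*$. It accounts for the unpaid projects and for the payments cut off. The discounts amount to at most $\varepsilon b$. The overspending is thus at most $\varepsilon b+(2L+1)c^*$, which gives the stated bound.

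*Running time.* There are $O(nm)$ seeds, and $O(m^3)$ states per level. After scaling the input to integers, each round of Equal Shares multiplies the common denominator by a sum of utilities. So the seeds have polynomial bit size. All later payments arise from the seeds and the numbers $\rho_ju_i(c)$ and $\alpha\,\mathrm{cost}(c)$ by additions, subtractions and comparisons.

For the last claim, choose $1/\varepsilon$ of order $\sqrt{b/(c^*\ln(2R))}$. This is $O(\sqrt m)$, since $b<mc^*$. If it is below $2$, take $\varepsilon=1/2$ and use that the overspending is at most $b$. $\square$

Together with Proposition 3, we obtain the following.

**Corollary 6.** *For cost utilities, one can compute in polynomial time an endowment $\beta\ge b/n$ and an exhaustive outcome that satisfies EJR+ for $\beta$. Its supporters can pay for it while exceeding their endowments by $O(\sqrt{b\,c^*\ln(2n)})$ in total. For approval-based committees of size $k$, this is the cost of $O(\sqrt{k\ln(2n)})$ seats.*

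## 6 A Nearly Matching Lower Bound

One might hope that overspending on a few projects is always enough for Equal Shares. It is not.

**Theorem 7.** *There are elections with additive utilities, arbitrarily large $b$, $c^*\le17$ and $R=O(\sqrt b)$ in which every schedule with an exhaustive outcome, for any endowment, has overspending $\Omega(\sqrt b/\log b)$.*

The election simulates a circuit that decides whether the endowment is low or high. The budget can be exhausted only if the circuit errs or fails to decide. Overspending acts as a fault, and the circuit is built to tolerate many faults.

### 6.1 The Construction

Fix a large integer $D$, and let $w=D2^D$.

**The circuit.** A *gate* $g$ has an integer threshold $\theta_g$ and reads at most two earlier gates $f$, with integer weights $1\le a_{fg}\le8$. Given their values $y_f$, its *ideal value* is $(s_g)_+$, where
$$s_g=\theta_g-\sum_fa_{fg}y_f.$$
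Write $[s]=\min(w,s_+)=(w-(w-s)_+)_+$. Two consecutive gates, called a *unit*, can thus compute $[\sum_fa_fy_f-\theta]$.

We define *blocks* $K_t$ with an input $y$. Block $K_0$ consists of the unit $[y-w/2]$, followed by $\lceil\log_2w\rceil$ units $x\mapsto[2x]$. On an integer input, it ideally returns $0$ if $y\le w/2$, and $w$ otherwise. For $t\ge1$, block $K_t$ computes, in this order,
$$I=[8y-3.5w],\qquad J=K_{t-1}(I),\qquad I'=[8I+4J-5.5w],$$
$$J'=K_{t-1}(I'),\qquad O=[8I'+4J'-5.5w].$$
It uses two separate copies of $K_{t-1}$ and returns $O$. The gates of $I$, $I'$ and $O$ have *rank* $t$, and the gates of $K_0$ have rank $0$.

The circuit starts with two gates of rank $D$. The *source* has threshold $w/2$ and reads nothing. The *inverter* computes $(w-y_{\rm src})_+$. Then comes a block $K_D$ that reads the inverter. We call its last gate $o$.

All thresholds are at most $6.5w$. For large $D$, the number of gates is at most $\sum_g2^{\mathrm{rank}(g)}\le10w$. List the gates in the order of computation, and put
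$$\pi_g=1+\frac{10^{-6}}{w}\sum_{f\le g}2^{\mathrm{rank}(f)},\qquad\bar\rho=1+10^{-5}.$$
Then $1<\pi_g\le\bar\rho$.

**The election.** The source is *owned* by $n_0=300w$ voters, and every other gate by one voter of its own. The total number $n'$ of owners is at most $310w$. There is one more voter, $z$. Put $N=20w$, $\beta_0=400w$, and
$$b=n'\beta_0+N+w/2.$$

We describe a project by a *natural price* $\pi$ and by *shares* $a_i$. Its cost is $\sum_ia_i$, and $u_i=a_i/\pi$. A share assigned to several voters is split equally among them. There are three kinds of projects.

- Each gate $g$ has $N$ *gate projects* of natural price $\pi_g$. The owners of $g$ have share $1$. The owner of each gate $g'$ that reads $g$ has share $a_{gg'}$. If $g=o$, then $z$ has share $1$.
- Each gate $g$ has *ballast* projects of cost $1/2$ and natural price $1/2$, borne by its owners. Their number is such that, with endowment $\beta_0$, paying for all of them leaves the owners a total of
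$$M_g=N\Big(1+\sum_fa_{fg}\Big)-\theta_g+\tfrac12.$$
- There are $b+1$ *fillers* of cost $1$ and natural price $4$, shared by all $n'$ owners.

Gate projects cost between $2$ and $17$. Moreover, $b=\Theta(w^2)$ and $R=O(w)$.

Definition 2 gives two facts about a project $c$ of natural price $\pi$ in any schedule.

- **(F1)** If $\rho(c)>\pi$, some supporter has less than her share left at price $\pi$.
- **(F2)** If $c$ is selected, each voter pays at most $\rho(c)/\pi$ times her share. So the overspending on $c$ is at least $(1-\rho(c)/\pi)\,\mathrm{cost}(c)$.

### 6.2 Proof of Theorem 7

Suppose that a schedule with an exhaustive outcome has overspending $\Delta\le\kappa2^D$, where $\kappa=10^{-7}$. Since $2^D=\Theta(\sqrt b/\log b)$, it suffices to reach a contradiction. Note that $\Delta=o(w)$.

Call a project *early* if its price is at most $\bar\rho$. Let $x_g$ be the number of early gate projects of $g$, and let $y_g=N-x_g$ be the *value* of $g$. Let $\delta_g$ be the overspending on the gate and ballast projects of $g$. For the source we instead put $\delta_{\rm src}=w/1000$.

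*Fillers.* Some filler is unselected. Hence $\mathrm{cost}(W)>b-1$, and by (S2) the owners end with less than $1$ in total. If $Z$ is the total payment of $z$, it follows that
$$n'(\beta-\beta_0)=N+w/2-Z+o(w).\tag{1}$$
As $0\le Z\le2N$, we get $|\beta-\beta_0|\le0.07$. In particular, $z$ always has more than $2$ left. By (F2), at most $2\Delta$ fillers are early, and each owner pays at most $\Delta/n'\le0.01$ for them.

*Ballast.* Suppose that the total endowment of the owners of $g$ is within $w$ of what it would be under $\beta_0$. We already know this for all gates except the source. Then all ballast of $g$ has price at most $1/2$. Otherwise, at price $1/2$ each owner has paid at most her shares of the ballast, half her shares of the gate projects, and $\Delta/n'$. So each retains an equal part of at least $N/2-7.5w-\Delta>1/2$, contradicting (F1).

**Claim 8.** *Each holder of a share $a$ in the gate projects of $f$ pays within $0.01+2\delta_f$ of $ax_f$ for the early ones. The owners of the source count as one holder.*

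*Proof.* For the source, each of the two holders pays at most $\bar\rho x_f$, and together they pay at least $2x_f-\Delta$. So the error is at most $10^{-5}N+\Delta\le2\delta_{\rm src}$.

For another gate, let $\ell$ projects have a price in $(\pi_f,\bar\rho]$. If $\ell>0$, then by (F1) some holder pays less than $17$ for all of them together. Her share is at least $1$, so the other holders leave at least $1-17\cdot10^{-5}>1/2$ of the cost of each uncovered. Thus $\ell\le2(17+\delta_f)$.

By (F2), each holder pays at most $ax_f+10^{-5}a\ell$. Together they cover the costs up to $\delta_f$. So each pays at least $ax_f-17\cdot10^{-5}\ell-\delta_f$, and the claim follows. $\square$

Call a gate $g'$ *calm* if $\delta_{g'}\le10^{-6}2^{\mathrm{rank}(g')}$.

**Claim 9.** *Suppose that all gates reading $g$ are calm. If $y_g>0$, then at price $\pi_g$ some owner of $g$ has less than her share of a gate project of $g$ left. Moreover, if $g$ is not the source, then*
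$$|y_g-(s_g)_+|\le12\delta,\qquad\text{where }\delta=\delta_g+\sum_{f\text{ read by }g}\delta_f.$$

*Proof.* Let $g'$ read $g$. By (F2), a gate project of $g'$ with price at most $\pi_g$ has overspending at least $\pi_{g'}-\pi_g\ge10^{-6}2^{\mathrm{rank}(g')}/w$. As $g'$ is calm, there are at most $w$ such projects. So at price $\pi_g$ the owner of $g'$ retains at least
$$M_{g'}-0.08-\bar\rho N\sum_fa_{fg'}-w>8.$$
Voter $z$ also retains more than her share. The first statement now follows from (F1).

For the second, we add up the payments of the owner of $g$, using Claim 8 and the bounds on ballast and fillers. At price $\bar\rho$ she retains
$$M_g-x_g-\sum_fa_{fg}x_f+e=y_g-s_g+\tfrac12+e,\qquad|e|\le\tfrac14+3\delta.$$
This amount is nonnegative, and it is below $1$ if $y_g>0$. Hence $|y_g-(s_g)_+|\le\frac34+3\delta$. The left side is an integer. If it is nonzero, then $\delta\ge\frac1{12}$, and so it is at most $12\delta$. $\square$

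Choose nested blocks $B_D\supset B_{D-1}\supset\dots\supset B_0$ as follows. Let $B_D=K_D$, and let $B_{t-1}$ be a sub-block of $B_t$ with the smaller sum of the $\delta_g$. The sum over $B_t$ is then at most $\kappa2^t$.

Consider a gate of $B_t$ that has rank $t$ or is the last gate of one of its two sub-blocks. The gates adjacent to it lie in $B_{t+1}$, or for $t=D$ in $B_D$ together with the inverter. Those that read it have rank at least $t-1$. They are calm, since $\kappa2^{t+1}\le10^{-6}2^{t-1}$. By Claim 9, the gate errs by at most $24\kappa2^t$.

Consequently, all gates of $B_0$ take exactly their ideal values. For $t\ge1$, each of the units $I,I',O$ of $B_t$ errs by at most $w/100$, and $0\le J,J'\le1.01w$.

Say that two values are *near* if they differ by at most $w/100$.

**Claim 10.** *The output of $B_t$ is near $0$ or near $w$. It is near $0$ if the input is at most $3w/8$, and near $w$ if the input is at least $5w/8$.*

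*Proof.* This holds for $B_0$, which computes exactly. For $t\ge1$, block $B_t$ has two phases. Each takes a value $X$, feeds it to a sub-block with output $Y$, and computes $[8X+4Y-5.5w]$ up to an error of $w/100$.

Since $0\le Y\le1.01w$, either phase maps values near $0$ to values near $0$, and values near $w$ to values near $w$. The unit $I$ is near $0$ for inputs at most $3w/8$, and near $w$ for inputs at least $5w/8$. This proves the second sentence.

Now take the phase that uses $B_{t-1}$, and apply the induction hypothesis. If $Y$ is near $w$, then $X>3w/8$, so $8X+4Y-5.5w>w$. If $Y$ is near $0$, then $X<5w/8$, so $8X+4Y-5.5w<0$. This phase therefore ends near $0$ or near $w$, and a later phase preserves that. $\square$

It remains to compare the output with the endowment. All gate projects of $o$ are selected, because $z$ can afford each of them alone. By Claim 8, she pays $x_o+o(w)$ for the early ones. The others cost $2y_o$, and by Claim 9 the owner of $o$ contributes less than $1$ to them. Thus $Z=N+y_o+o(w)$, and (1) becomes
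$$n'(\beta-\beta_0)=w/2-y_o+o(w).$$

Put $\mu=n_0(\beta-\beta_0)$. By Claim 10, either $y_o$ is near $0$ and $\mu\ge0.45w$, or $y_o$ is near $w$ and $\mu\le-0.45w$. In both cases $|\mu|\le w$, so the ballast of the source has price at most $1/2$.

After paying for ballast, the owners of the source have at most $M_{\rm src}+\mu+\Delta$. By Claim 8,
$$y_{\rm src}\ge w/2-\mu-w/100.$$
The inverter is calm. So if $y_{\rm src}>0$, some owner of the source has less than $1/n_0$ left at price $\pi_{\rm src}$. By then she has paid at most her shares of the ballast and of $x_{\rm src}$ gate projects, plus $\Delta/n'$. This gives $M_{\rm src}+\mu-x_{\rm src}-\Delta<1$. Hence, in any case,
$$y_{\rm src}\le(w/2-\mu+w/100)_+.$$

By Claim 9, the inverter errs by at most $w/50$. If $y_o$ is near $0$, then $y_{\rm src}\le0.06w$, so the input of $B_D$ is at least $0.92w$. Claim 10 then puts $y_o$ near $w$. If $y_o$ is near $w$, then $y_{\rm src}\ge0.94w$, so the input is at most $0.08w$ and $y_o$ is near $0$. Both cases are contradictory. $\square$

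## 7 Conclusion

We have shown that raising endowments cannot by itself resolve underspending, and that overspending can. For additive utilities with a price range polynomial in $b/c^*$, the overspending that Equal Shares needs in the worst case is $\sqrt{b\,c^*}$, up to logarithmic factors. It comes at no loss in the EJR guarantee.

The upper bound is informative only when $c^*\ln(2R)$ is small compared with $b$. It does not address the Helenka Paradox of Papasotiropoulos et al. [2024], which is caused by EJR itself. The lower bound concerns schedules and uses general additive utilities. It remains open whether less overspending suffices for cost utilities or for other rules satisfying EJR. It is also open whether vanishing overspending can secure full justified representation or the core for the raised endowment.
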